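\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[margin=1in]{geometry}
\usepackage{enumerate}
\usepackage[round]{natbib}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Prob}{\mathbb{P}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}
\newcommand{\abs}[1]{\left\lvert#1\right\rvert}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\bA}{\bm A}\newcommand{\bB}{\bm B}\newcommand{\bC}{\bm C}
\newcommand{\bD}{\bm D}\newcommand{\bH}{\bm H}\newcommand{\bI}{\bm I}
\newcommand{\bM}{\bm M}\newcommand{\bP}{\bm P}\newcommand{\bQ}{\bm Q}
\newcommand{\bS}{\bm S}\newcommand{\bV}{\bm V}\newcommand{\bW}{\bm W}
\newcommand{\bX}{\bm X}\newcommand{\bZ}{\bm Z}
\newcommand{\bb}{\bm b}\newcommand{\bc}{\bm c}\newcommand{\bd}{\bm d}
\newcommand{\be}{\bm e}\newcommand{\bof}{\bm f}\newcommand{\bg}{\bm g}
\newcommand{\bh}{\bm h}\newcommand{\bq}{\bm q}\newcommand{\bs}{\bm s}
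\newcommand{\bv}{\bm v}\newcommand{\bw}{\bm w}\newcommand{\bx}{\bm x}
\newcommand{\by}{\bm y}\newcommand{\bz}{\bm z}
\newcommand{\bgamma}{\bm\gamma}\newcommand{\bdelta}{\bm\delta}
\newcommand{\beps}{\bm\epsilon}\newcommand{\bzeta}{\bm\zeta}
\newcommand{\btheta}{\bm\theta}\newcommand{\biota}{\bm\iota}
\newcommand{\bmu}{\bm\mu}\newcommand{\bpi}{\bm\pi}\newcommand{\btau}{\bm\tau}
\newcommand{\bSigma}{\bm\varSigma}\newcommand{\bPhi}{\bm\varPhi}
\newcommand{\bGamma}{\bm\varGamma}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem*{conditionE}{Condition E}
\newtheorem{remark}{Remark}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]

\title{A Short Proof of Selection Consistency in Sparse Single-Equation Cointegration Modelling}
\author{Claude}
\date{Autonomous unpublished manuscript}

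\begin{document}
\maketitle

\begin{abstract}
In this paper we give a short proof that the Single-equation Penalized Error Correction Selector (SPECS) of Smeekes and Wijler (2021) is sign consistent. All growth rates are those of the original theorem, and the original estimation rate is obtained along the way. The main step is a projection on step functions with about $\sqrt T$ steps, which nearly annihilates the stationary regressors and nearly preserves the integrated ones. The two groups are thereby shown to be asymptotically orthogonal from second moments alone. The proof needs no Beveridge--Nelson decomposition, no explicit detrending calculations and no subgradients. The original argument uses two properties of the regression error that are missing from its list of assumptions. We use the same two, and show by counterexample that the theorem is false if either is omitted.

\medskip\noindent\textit{JEL-Codes}: C32, C52, C55
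\end{abstract}

\section{Introduction}

In this paper we revisit the main theorem of \citet{SW}, henceforth SW. Their estimator, SPECS, applies an adaptively weighted sparse group lasso to a conditional error correction model. The theorem says that SPECS recovers the sign of every coefficient, zeros included, with probability tending to one. It allows the numbers of relevant and irrelevant variables to diverge, and the user need not know which series are integrated or cointegrated.

The difficulty lies in the mixture of regressors. After a rotation, the relevant variables split into a stationary and an integrated group. The assumptions bound the smallest eigenvalue of each group's sample covariance matrix, whereas the proof needs a bound for both groups together. SW obtain one by expanding the cross-products between the groups with a Beveridge--Nelson decomposition and summation by parts, and bounding the four resulting terms. Further lemmas handle the detrending matrix, the score and the subgradient conditions. In all, five lemmas precede the main argument, which then treats irrelevant levels and irrelevant differences in separate calculations.

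We do not expand the cross-products at all. Cut the sample into about $\sqrt T$ blocks of length about $\sqrt T$. A stationary series averages out within each block, while an integrated series barely moves within a block relative to its overall size. Hence the integrated group lies close to the space of step functions, and the stationary group lies close to its orthogonal complement. Two variance bounds make this precise, and the growth conditions they require are exactly the sparsity conditions of SW. One further moment identity controls all scores, after which the theorem follows from convexity.

One qualification should be stated at the outset. The proof in SW treats the products of regressors and regression error as martingale differences, and applies the moment bound on the innovations to the regression error. Neither step follows from the assumptions as printed. We record the two properties as Condition E and prove that the printed statement fails without either of them. What we establish is thus the theorem under the hypotheses that its original proof uses.

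Several papers study related estimators. \citet{Mendes} proves sign consistency of the adaptive lasso in a cointegrating regression with known orders of integration and a fixed number of relevant integrated variables. Like SW, he works with a pair of sufficient events in the style of \citet{ZhaoYu}. \citet{LSG} allow for mixed orders of integration, in fixed dimension. \citet{Wijler} and \citet{MeiShi} derive restricted eigenvalue and lasso error bounds for many unit root regressors. \citet{CLMS} establish oracle properties under high-dimensional cointegration, for folded concave penalties and independent sub-exponential shocks. These results concern other estimators or other assumptions, and the only earlier proof of the theorem of SW that we know of is the original one.

Our argument has two antecedents. That a growing family of deterministic functions reproduces a stochastic trend is the theme of \citet{Phillips98}. Such low-frequency projections are used for estimation by \citet{Phillips14} and for testing by \citet{MW}. We use an elementary version of this idea to bound an angle between two subspaces of growing dimension. The optimization step is standard. Solving the problem on the true support first is the approach of \citet{Wainwright}, the local comparison that excludes the other variables follows \citet{FanLi} and \citet{FanPeng}, and the rate comes from the usual basic inequality \citep[Ch.~6]{BvdG}.

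The paper makes three contributions. First, it reduces the proof of selection consistency to two short lemmas and a convexity argument. Second, the same argument gives the estimation rate and uniqueness of the solution, and shows that several assumptions can be relaxed. Third, it shows that the two unstated hypotheses cannot be dropped.

Section~\ref{sec:model} sets out the model, Section~\ref{sec:specs} the estimator and Section~\ref{sec:theory} the results. Section~\ref{sec:conclusion} concludes. The entire proof of the main theorem is in Appendix~\ref{app:main}. Appendix~\ref{app:add} proves a corollary and verifies the counterexamples.

Our notation is as follows. For matrices, $\norm{\cdot}_2$, $\norm{\cdot}_\infty$ and $\norm{\cdot}_F$ are the spectral, maximum absolute row sum and Frobenius norms. For a random variable, $\norm{x}_{L^q}=(\E\abs{x}^q)^{1/q}$. The vector $\biota_n$ consists of $n$ ones. All dimensions and parameters may depend on $T$, and limits are taken as $T\to\infty$, which covers $T,N,p\to\infty$. The letter $K$ stands for finite constants that depend on no dimension or index. Results of SW are numbered as in the July 2020 version of arXiv:1809.08889.

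\section{The Error Correction Model in High Dimensions}\label{sec:model}

This section recalls the framework of SW. Assumptions \ref{as:mom}--\ref{as:reg} are theirs and carry their numbers.

\subsection{Data Generating Process}

The $N$-dimensional series $\bz_t=(y_t,\bx_t')'$ satisfies
\begin{equation}\label{eq:vecm}
\bz_t=\bmu+\btau t+\bzeta_t,\qquad
\Delta\bzeta_t=\bA\bB'\bzeta_{t-1}+\sum_{j=1}^p\bPhi_j\Delta\bzeta_{t-j}+\beps_t,
\end{equation}
with $p\ge1$ and $\beps_t=(\epsilon_{1,t},\beps_{x,t}')'$.

\begin{assumption}\label{as:mom}
The $\beps_t$ form a martingale difference sequence (m.d.s.) for a filtration $\{\mathcal F_t\}$, and $\E\beps_t\beps_t'=\bSigma_\epsilon$. Moreover, (1) $\E\abs{\epsilon_{i,t}}^{2m}\le K$ for some $m>2$ and all $i,t$, and (2) the eigenvalues of $\bSigma_\epsilon$ lie between positive constants $\phi_{\min}$ and $\phi_{\max}$.
\end{assumption}

\begin{assumption}\label{as:grt}
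(1) The determinant of $(1-z)\bI_N-\bA\bB'z-\sum_{j=1}^p\bPhi_j(1-z)z^j$ has no zero with $\abs z<1$. (2) The $N\times r$ matrices $\bA$ and $\bB$ have rank $r$, where $1\le r\le N$. (3) With $\bA_\perp$ and $\bB_\perp$ their orthogonal complements, $\bA_\perp'(\bI_N-\sum_j\bPhi_j)\bB_\perp$ is non-singular.
\end{assumption}

The role of Assumption~\ref{as:grt} is to supply the Granger representation \citep[Theorem~4.2]{Johansen}
\begin{equation}\label{eq:grt}
\bzeta_t=\bC\bs_t+\sum_{l=0}^\infty\bC_l\beps_{t-l},\qquad \bs_0=\bm0,\quad\Delta\bs_t=\beps_t,
\end{equation}
where $\bC=\bB_\perp(\bA_\perp'(\bI_N-\sum_j\bPhi_j)\bB_\perp)^{-1}\bA_\perp'$. As in SW, the initial value term is set to zero, and \eqref{eq:grt} and Assumption~\ref{as:mom} extend to the presample dates.

\begin{assumption}\label{as:dep}
$\norm{\bC}_\infty\le K$ and $\sum_{l\ge0}l\norm{\bC_l}_\infty\le K$.
\end{assumption}

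Matching the coefficients of $\beps_t$ in \eqref{eq:vecm} and \eqref{eq:grt} gives $\bC+\bC_0=\bI_N$. Consequently,
\begin{equation}\label{eq:sum}
\norm{\bC}_\infty+\sum_{l\ge0}\norm{\bC_l}_\infty\le K.
\end{equation}

\subsection{Single-Equation Representation}

Let $\bpi_0'\beps_{x,t}$ be the best linear predictor of $\epsilon_{1,t}$ from $\beps_{x,t}$, and let $e_t=\epsilon_{1,t}-\bpi_0'\beps_{x,t}$, which SW call $\epsilon_{y,t}$. Put $\bw_t=(\Delta\bx_t',\Delta\bz_{t-1}',\dots,\Delta\bz_{t-p}')'$. Multiplying the second equation in \eqref{eq:vecm} by $(1,-\bpi_0')$ and stacking $t=1,\dots,T$ gives
\begin{equation}\label{eq:cecm}
\Delta\by=\bZ_{-1}\bdelta+\bW\bpi+\bD\btheta+\be=\bV\bgamma+\bD\btheta+\be .
\end{equation}
Here $\bZ_{-1}$, $\bW$ and $\bD$ have rows $\bz_{t-1}'$, $\bw_t'$ and $(1,t-1)$, while $\bV=(\bZ_{-1},\bW)$ and $\bgamma=(\bdelta',\bpi')'$. The coefficients are $\bdelta'=(1,-\bpi_0')\bA\bB'$ and $\bpi=(\bpi_0',\dots,\bpi_p')'$, with $\bpi_j'=(1,-\bpi_0')\bPhi_j$ for $j\ge1$.

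The following properties of $e_t$ are used, but not listed, by SW.

\begin{conditionE}
For all $t$, (E1) $\E(\beps_{x,t}e_t\mid\mathcal F_{t-1})=\bm0$ and (E2) $\E e_t^4\le K$.
\end{conditionE}

\begin{remark}\label{rem:E}
The proofs of Theorem~1 and Lemma~A.3 in SW take $\{w_{i,t}e_t\}$ to be an m.d.s. For the entries of $\Delta\bx_t$ this is equivalent to (E1). The same proofs apply the moment bound of Assumption~\ref{as:mom} to $e_t$, both directly and through the hypotheses of their Lemma~A.1, and that bound implies (E2). Part (E1) holds whenever $\bSigma_\epsilon$ is also the conditional covariance matrix. Part (E2) holds for Gaussian innovations, or when $\norm{\bpi_0}_1\le K$.
\end{remark}

Let $S_\delta$, $S_\pi$ and $S\ne\emptyset$ be the supports of $\bdelta$, $\bpi$ and $\bgamma$, and let $\gamma_{\min}=\min_{i\in S}\abs{\gamma_i}$. Write $\bC_{S_\delta}$ for the rows of $\bC$ in $S_\delta$. The cointegrating space of the relevant levels is $\{\bb:\bb'\bC_{S_\delta}=\bm0\}$, and $r^*$ is its dimension. Define
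\[
s_\delta=\abs{S_\delta}-r^*,\qquad s_\pi=\abs{S_\pi}+r^*,\qquad a_T=s_\delta+\sqrt{s_\pi},
\]
so that $\abs S=s_\delta+s_\pi$ and $a_T\ge1$.

\begin{assumption}\label{as:sparse}
(1) $s_\delta=o(T^{1/4})$, (2) $s_\pi=o(\sqrt T)$, and (3) $a_T=o(\gamma_{\min}\sqrt T)$.
\end{assumption}

\subsection{Rotation and Eigenvalue Bounds}

Let the columns of $\bB_{S_\delta}$ and $\bB_{S_\delta,\perp}$ be bases of that cointegrating space and of its orthogonal complement. Set
\[
\bQ=\begin{bmatrix}\bB_{S_\delta}'&\bm0\\ \bm0&\bI_{\abs{S_\pi}}\\ \bB_{S_\delta,\perp}'&\bm0\end{bmatrix},\qquad
\bS_T=\diag\Big(\sqrt T\,\bI_{s_\pi},\ \frac{T}{\sqrt{s_\delta}}\,\bI_{s_\delta}\Big),
\]
where empty blocks, and any conditions on them, are omitted. We keep the normalization of the bases in SW (their Remark~8 and Appendix~A), namely
\begin{equation}\label{eq:Q}
\norm{\bQ}_2\le1,\qquad\norm{\bQ}_\infty\le1.
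\end{equation}
Let $\bV_S$ consist of the columns of $\bV$ in $S$, and let $\bM=\bI_T-\bD(\bD'\bD)^{-1}\bD'$. The rotated and scaled regressors and their sample covariance matrix are
\[
\bX=(\bX_1,\bX_2)=\bV_S\bQ'\bS_T^{-1},\qquad\hat{\bSigma}=\bX'\bM\bX,
\]
where $\bX_1$ holds the $s_\pi$ stationary columns and $\bX_2$ the $s_\delta$ integrated ones.

\begin{assumption}\label{as:eig}
For some constant $\phi>0$, with probability tending to one, $\lambda_{\min}(\bX_i'\bM\bX_i)\ge\phi$ for $i=1,2$.
\end{assumption}

\section{The Penalized Error Correction Selector}\label{sec:specs}

The deterministic coefficients in \eqref{eq:cecm} are unpenalized and can be concentrated out. SPECS is then any minimizer $\hat{\bgamma}$ of the convex function
\begin{equation}\label{eq:G}
G(\bg)=\norm{\hat{\be}(\bg)}_2^2+\lambda_I\sum_i\omega_i\abs{g_i}+\lambda_G\Big(\sum_{i\le N}g_i^2\Big)^{1/2},
\qquad\hat{\be}(\bg)=\bM(\Delta\by-\bV\bg).
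\end{equation}
The penalty parameters and weights are non-negative, and the weights may depend on the data in any way. Write $\omega_{S,\max}$ for the largest weight of a relevant variable. Write $\omega_{S_\delta^c,\min}$ and $\omega_{S_\pi^c,\min}$ for the smallest weights of the irrelevant columns of $\bZ_{-1}$ and $\bW$.

\begin{assumption}\label{as:reg}
For some $\xi>0$:
\begin{enumerate}[(1)]
\item $\omega_{S,\max}=o_p(T^\xi)$;
\item $\lambda_I=o\big(a_TT^{1/2-\xi}/\sqrt{\abs S}\big)$ and $\lambda_G=o(\sqrt T)$;
\item the weights of the irrelevant variables obey
\begin{align*}
\omega_{S_\delta^c,\min}^{-1}&=o_p\Big(\min\Big\{\frac{1}{T^{1/2+\xi}\sqrt{\abs SN}},\ \frac{\lambda_I}{a_TT\sqrt N}\Big\}\Big),\\
\omega_{S_\pi^c,\min}^{-1}&=o_p\Big(\min\Big\{\frac{1}{T^{\xi}\sqrt{\abs SNp}},\ \frac{\lambda_I}{a_T\sqrt{TNp}}\Big\}\Big).
\end{align*}
\end{enumerate}
\end{assumption}

\section{Theoretical Results}\label{sec:theory}

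We first state the asymptotic results and then explain why Condition E appears in them.

\subsection{Asymptotic Properties}

The main result is the sign consistency of SPECS, which is Theorem~1 of SW.

\begin{theorem}\label{thm:sign}
Suppose that Assumptions \ref{as:mom}--\ref{as:reg} and Condition E hold. Then, with probability tending to one, $G$ has a unique minimizer $\hat{\bgamma}$ and $\sign(\hat{\bgamma})=\sign(\bgamma)$.
\end{theorem}

SW deduce their Theorem~2, on the estimation error, from sign consistency. In our argument the rate comes first and yields the signs, so one proof covers both results.

\begin{theorem}\label{thm:rate}
Under the conditions of Theorem~\ref{thm:sign}, $\norm{\bS_T\bQ'^{-1}(\hat{\bgamma}_S-\bgamma_S)}_2=O_p(s_\delta+\sqrt{s_\pi})$.
\end{theorem}

The same inequality that gives this rate also compares SPECS with least squares on the relevant variables.

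\begin{corollary}\label{cor:oracle}
Let $\hat{\bgamma}^{o}$ minimize $\norm{\hat{\be}(\bg)}_2$ over vectors supported on $S$. Under the conditions of Theorem~\ref{thm:sign},
\[
\norm{\bS_T\bQ'^{-1}(\hat{\bgamma}_S-\hat{\bgamma}^o_S)}_2=o_p\Big(\frac{\lambda_I\sqrt{\abs S}}{T^{1/2-\xi}}\Big)+O_p\Big(\frac{\lambda_G}{\sqrt T}\Big).
\]
\end{corollary}

This corresponds to Corollary~1 of SW. The vanishing second term appears in their proof, though not in their statement.

\begin{remark}
Appendix~\ref{app:main} uses less than is assumed. Fourth moments suffice in Assumption~\ref{as:mom}, and Assumption~\ref{as:dep} enters only through the plain summability \eqref{eq:sum}. The group penalty may be as large as $O(a_T\sqrt T)$. In Assumption~\ref{as:eig}, $\phi$ may be a positive random sequence with $1/\phi=O_p(1)$, which is the form in which the bound is available for fixed $s_\delta$ (see Remark~5 of SW).
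\end{remark}

\subsection{The Role of Condition E}

By construction, $e_t$ is uncorrelated with $\beps_{x,t}$ and has bounded variance. Assumption~\ref{as:mom} does not, however, make the two conditionally uncorrelated. Nor does it bound the fourth moment of $e_t$, which may combine a growing number of innovations. Each omission affects the truth of the theorem.

\begin{proposition}\label{prop:counter}
In each of the following cases there is a sequence of models with $N,p\to\infty$ that satisfies Assumptions \ref{as:mom}--\ref{as:reg} and \eqref{eq:Q}, and for which $\limsup\Prob(\sign(\hat{\bgamma})=\sign(\bgamma))\le1/2$:
\begin{enumerate}[(a)]
\item (E2) holds and (E1) fails;
\item the innovations are i.i.d.\ over time, so that (E1) holds, and (E2) fails.
\end{enumerate}
\end{proposition}

Hence no proof can work from the printed assumptions alone. We use (E2) only to obtain the two bounds in \eqref{eq:mixed} below, and SW invoke both in the proof of their Lemma~A.3. In view of Remark~\ref{rem:E}, our proof therefore requires nothing of the errors that theirs does not.

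\section{Conclusion}\label{sec:conclusion}

In this paper we have derived the selection and estimation consistency of SPECS, at the original rates, from one moment identity, one projection and convexity. The projection also explains the sparsity conditions. When $s_\pi=o(\sqrt T)$, block averaging removes the stationary regressors, and when $s_\delta=o(T^{1/4})$, it retains the integrated ones. This step does not involve the penalty, so it may be useful for other estimators with regressors of mixed order. Like the original theorem, ours takes the blockwise eigenvalue bounds and the rates of the weights as hypotheses. We have not revisited the separate results in which SW give sufficient conditions for them.

\appendix
\numberwithin{equation}{section}

\section{Main Proofs}\label{app:main}

The parameters $\bmu$ and $\btau$ shift the columns of $\bV$ by elements of the column space of $\bD$, which $\bM$ removes. Since $\hat{\be}(\bg)=\bM\be-\bM\bV(\bg-\bgamma)$, they affect neither $G$ nor $\hat{\bSigma}$, and we set them to zero throughout.

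Say that a random vector $\bx=(x_1,\dots,x_T)'$ is of \emph{type 1} if
\[
x_t=\bc'\bs_{t-1}+\sum_{l\ge0}\bc_l'\beps_{t-l},\qquad\norm{\bc}_1+\sum_{l\ge0}\norm{\bc_l}_1\le K,
\]
with deterministic coefficients, and of \emph{type 0} if in addition $\bc=\bm0$. By \eqref{eq:grt}, \eqref{eq:sum}, $\norm{\bQ}_\infty\le1$ and $\bB_{S_\delta}'\bC_{S_\delta}=\bm0$,
\begin{equation}\label{eq:types}
\begin{aligned}
&\text{the columns of $\bW$ and $\sqrt T\bX_1$ are of type 0,}\\
&\text{the columns of $\bZ_{-1}$ and $T\bX_2/\sqrt{s_\delta}$ are of type 1.}
\end{aligned}
\end{equation}
Lagging a series only shifts its coefficients, so the constant does not depend on $p$.

\subsection{Preliminary Lemmas}

We need two lemmas, proved in Section~\ref{app:lemmas}. The first covers the relevant and irrelevant regressors at once.

\begin{lemma}\label{lem:score}
Under Assumptions \ref{as:mom}--\ref{as:dep} and Condition E, $\norm{\bH}_F+\norm{\bH'\bM\be}_2$ is $O_p(a_T)$ for $\bH=\bX$, is $O_p(T\sqrt N)$ for $\bH=\bZ_{-1}$, and is $O_p(\sqrt{TNp})$ for $\bH=\bW$.
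\end{lemma}

The second passes from the diagonal blocks of $\hat{\bSigma}$ to the whole matrix.

\begin{lemma}\label{lem:eig}
Under Assumptions \ref{as:mom}--\ref{as:eig}, $\Prob(\lambda_{\min}(\hat{\bSigma})\ge\phi/2)\to1$.
\end{lemma}

\subsection{Proof of Theorems \ref{thm:sign} and \ref{thm:rate}}\label{app:thm}

\begin{proof}
Work on the event $\lambda_{\min}(\hat{\bSigma})\ge\phi/2$. On the space $\mathcal S$ of vectors supported on $S$, the function $G$ is then strictly convex and coercive, so it has a unique minimizer $\tilde{\bgamma}$ there. We show that $\tilde{\bgamma}$ has the asserted rate and signs, and then that it is the unique unrestricted minimizer.

\emph{Rate and signs.} On $\mathcal S$ the penalty in \eqref{eq:G} is Lipschitz for $\norm{\cdot}_2$ with constant
\[
\Lambda=\lambda_I\omega_{S,\max}\sqrt{\abs S}+\lambda_G=O_p(a_T\sqrt T),
\]
by Assumption~\ref{as:reg}(1)--(2). Put $\bb=\bS_T\bQ'^{-1}(\tilde{\bgamma}_S-\bgamma_S)$. Then $\hat{\be}(\tilde{\bgamma})=\bM\be-\bM\bX\bb$, and $\norm{\tilde{\bgamma}-\bgamma}_2\le\norm{\bb}_2/\sqrt T$ by \eqref{eq:Q} as soon as $s_\delta\le T$. Thus $G(\tilde{\bgamma})\le G(\bgamma)$ and Lemma~\ref{lem:score} give
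\begin{equation}\label{eq:basic}
\frac\phi2\norm{\bb}_2^2\le\norm{\bM\bX\bb}_2^2\le\Big(2\norm{\bX'\bM\be}_2+\frac{\Lambda}{\sqrt T}\Big)\norm{\bb}_2=O_p(a_T)\norm{\bb}_2 .
\end{equation}
Hence $\norm{\bb}_2=O_p(a_T)$, and in turn $\norm{\bM\bX\bb}_2=O_p(a_T)$. By Assumption~\ref{as:sparse}(3), $\norm{\tilde{\bgamma}-\bgamma}_2=o_p(\gamma_{\min})$. So $\sign(\tilde{\bgamma})=\sign(\bgamma)$ with probability tending to one.

\emph{Global optimality.} For any $\bH$ we have $\norm{\bH'\hat{\be}(\tilde{\bgamma})}_2\le\norm{\bH'\bM\be}_2+\norm{\bH}_F\norm{\bM\bX\bb}_2$. By Lemma~\ref{lem:score}, this is $O_p(a_TT\sqrt N)$ for $\bH=\bZ_{-1}$ and $O_p(a_T\sqrt{TNp})$ for $\bH=\bW$. Writing $\bV_j$ for column $j$ of $\bV$, Assumption~\ref{as:reg}(3) therefore gives, with probability tending to one,
\begin{equation}\label{eq:slack}
2\abs{\bV_j'\hat{\be}(\tilde{\bgamma})}<\lambda_I\omega_j\qquad\text{for all }j\notin S.
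\end{equation}
Let $\bg\in\mathcal S$ and let $\bh$ vanish on $S$. Adding $\bh$ to $\bg$ cannot lower the group penalty, so expanding the square yields
\[
G(\bg+\bh)\ge G(\bg)+\sum_{j\notin S}\big(\lambda_I\omega_j-2\abs{\bV_j'\hat{\be}(\bg)}\big)\abs{h_j}.
\]
By \eqref{eq:slack} and continuity, every coefficient in the sum is positive for $\bg$ near $\tilde{\bgamma}$. For such $\bg$ it follows that $G(\bg+\bh)>G(\tilde{\bgamma})$ unless $\bg=\tilde{\bgamma}$ and $\bh=\bm0$. A strict local minimizer of a convex function is its unique global minimizer. Hence $\hat{\bgamma}=\tilde{\bgamma}$ with probability tending to one, which proves both theorems.
\end{proof}

\subsection{Proofs of Lemmas}\label{app:lemmas}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:score}}]
We start from the standard martingale bound $\norm{s_{i,t}}_{L^4}^2\le Kt$ \citep[cf.][]{Rio}, which takes one line to verify. With $s=s_{i,t-1}$ and $d=\epsilon_{i,t}$ we have $\E s^3d=0$ and $4sd^3\le2s^2d^2+2d^4$, so
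\[
\E(s+d)^4\le\E s^4+8\E s^2d^2+3\E d^4\le\big(\norm s_{L^4}^2+4\norm d_{L^4}^2\big)^2,
\]
and induction on $t$ gives the bound. Now define the norm $\norm{x}_{(t)}=(\E[x^2(1+e_t^2)])^{1/2}$. By Cauchy--Schwarz and (E2),
\begin{equation}\label{eq:mixed}
\norm{\epsilon_{i,t-l}}_{(t)}^2\le K\quad(l\ge0),\qquad\norm{s_{i,t-1}}_{(t)}^2\le KT.
\end{equation}
By the triangle inequality, $\norm{x_t}_{(t)}^2$ is at most $K$ for a type 0 vector and at most $KT$ for a type 1 vector.

Let $\bH$ be any of the three matrices. By \eqref{eq:vecm}, $H_{tj}$ is an $\mathcal F_{t-1}$-measurable variable plus a fixed linear combination of the entries of $\beps_{x,t}$. By (E1), $\{H_{tj}e_t\}_t$ is therefore an m.d.s., and
\[
\E\norm{\bH}_F^2+\E\norm{\bH'\be}_2^2=\sum_{t,j}\norm{H_{tj}}_{(t)}^2 .
\]
By \eqref{eq:types}, the right side is at most $K(s_\pi+s_\delta^2)$, $KT^2N$ and $KTNp$ in the three cases. Finally,
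\[
\norm{\bH'\bM\be}_2\le\norm{\bH'\be}_2+\norm{\bH}_F\norm{(\bI_T-\bM)\be}_2,
\]
and $\E\norm{(\bI_T-\bM)\be}_2^2=2\E e_1^2\le2\phi_{\max}$, because the $e_t$ are uncorrelated and $\bI_T-\bM$ is a projection of rank two. Markov's inequality completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:eig}}]
Let $k=\lceil\sqrt T\rceil$ and cut $\{1,\dots,T\}$ into at most $k$ intervals of length at most $k$. Let $\bP$ be the orthogonal projection on the span of their indicator vectors and the columns of $\bD$. Its rank is at most $k+2$, and it commutes with $\bM$ because its range contains that of $\bD$.

Let $\bx$ be of type 0. The innovations are serially uncorrelated, so for any deterministic unit vector $\bq$,
\[
\norm{\bq'\bx}_{L^2}\le\sum_{l\ge0}\Big\lVert\sum_tq_t\bc_l'\beps_{t-l}\Big\rVert_{L^2}\le\sqrt{\phi_{\max}}\sum_{l\ge0}\norm{\bc_l}_2\le K.
\]
Summing squares over an orthonormal basis of the range of $\bP$ gives $\E\norm{\bP\bx}_2^2\le Kk$.

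Let $\bx$ be of type 1. If $t$ and $t'$ lie in the same interval, then $\E(x_t-x_{t'})^2\le Kk$, since the random walk takes fewer than $k$ uncorrelated steps between them and the remainder has bounded variance. Replacing $\bx$ on each interval by its first value there produces a vector in the range of $\bP$. As $\bP\bx$ is the closest such vector, $\E\norm{(\bI_T-\bP)\bx}_2^2\le KTk$.

By \eqref{eq:types} and Assumption~\ref{as:sparse}(1)--(2), $\eta=\norm{\bP\bX_1}_F+\norm{(\bI_T-\bP)\bX_2}_F$ thus satisfies
\[
\E\eta^2\le K(s_\pi+s_\delta^2)/\sqrt T\to0.
\]
Work on the event that $\eta\le\sqrt\phi/2$ and the bounds of Assumption~\ref{as:eig} hold. Given $\bb=(\bb_1',\bb_2')'$, put $\bof_i=\bM\bX_i\bb_i$, so that $\norm{\bb_i}_2\le\norm{\bof_i}_2/\sqrt\phi$. Since $\bP$ commutes with $\bM$ and $\norm{\bM}_2\le1$,
\[
\abs{\bof_1'\bof_2}\le\norm{\bP\bof_1}_2\norm{\bof_2}_2+\norm{\bof_1}_2\norm{(\bI_T-\bP)\bof_2}_2
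\le\frac{\eta}{\sqrt\phi}\norm{\bof_1}_2\norm{\bof_2}_2\le\frac12\norm{\bof_1}_2\norm{\bof_2}_2 .
\]
Therefore $\bb'\hat{\bSigma}\bb=\norm{\bof_1+\bof_2}_2^2\ge\frac12\big(\norm{\bof_1}_2^2+\norm{\bof_2}_2^2\big)\ge\frac\phi2\norm{\bb}_2^2$.
\end{proof}

\section{Additional Proofs}\label{app:add}

Nothing in this appendix is needed for Theorems \ref{thm:sign} and \ref{thm:rate}.

\begin{proof}[\textbf{Proof of Corollary \ref{cor:oracle}}]
Use the notation and events of Section~\ref{app:thm}, and put $\bd=\bS_T\bQ'^{-1}(\tilde{\bgamma}_S-\hat{\bgamma}^o_S)$. By Pythagoras' theorem, $\norm{\hat{\be}(\tilde{\bgamma})}_2^2=\norm{\hat{\be}(\hat{\bgamma}^o)}_2^2+\norm{\bM\bX\bd}_2^2$. So $G(\tilde{\bgamma})\le G(\hat{\bgamma}^o)$ gives $\frac\phi2\norm{\bd}_2^2\le\Lambda\norm{\bd}_2/\sqrt T$. The claim follows from the definition of $\Lambda$ and Assumption~\ref{as:reg}(1).
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:counter}}]
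Both examples share the following design. Let $n=\lfloor T^{1/5}\rfloor$, $N=2n+3$ and $p=n$. Take $\bmu=\btau=\bm0$, all $\bPhi_j=\bm0$, and $\bB=-\bA=(0,\dots,0,1)'$. The last coordinate of $\beps_t$ is i.i.d.\ standard normal and independent of everything else. The first $N-1$ series are then partial sums of their innovations and the last is white noise. Assumptions \ref{as:grt} and \ref{as:dep} hold, with $\bC=\bI_N-\bB\bB'$, $\bC_0=\bB\bB'$ and $\bC_l=\bm0$ for $l\ge1$.

In this design $\bdelta=\bm0$, $s_\delta=0$ and $\bQ=\bI$. Row $t$ of $\bV_S$, written $\bv_t'$, consists of the entries of $\beps_{x,t}$ that have a non-zero coefficient in $\bpi_0$. Choose $\lambda_I=1$ and $\lambda_G=0$, with $\omega_i=1$ on $S$ and $\omega_i=T^2$ elsewhere. Since $\abs S\le N$, Assumption~\ref{as:reg} holds with $\xi=1/4$.

In both examples all entries of $\bgamma_S$ will be positive. If $\hat{\bgamma}$ has the correct signs and $\hat{\bSigma}=\bV_S'\bM\bV_S/T$ is invertible, differentiating $G$ in the coordinates in $S$ shows that $\hat{\bgamma}_S$ equals
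\begin{equation}\label{eq:bar}
\bar{\bgamma}=\bgamma_S+T^{-1}\hat{\bSigma}^{-1}\big(\bV_S'\bM\be-\tfrac12\biota_{\abs S}\big).
\end{equation}
It thus suffices to check Assumptions \ref{as:mom}, \ref{as:sparse} and \ref{as:eig}, and to show that $\Prob(\bar\gamma_1>0)\to1/2$.

\medskip
(a) Let $(\nu_t,\beps_{x,t}')'$ be i.i.d.\ $\mathcal N(\bm0,\bI_N)$, and let $v_t$ be the first entry of $\beps_{x,t}$. Independently, draw one variable $R$ uniformly from $\{-1,3\}$, include it in every $\mathcal F_t$, and set $\epsilon_{1,t}=Rv_t+\nu_t$. This is an m.d.s.\ whose moments of each order are bounded, with
\[
\bSigma_\epsilon=\diag\left(\begin{bmatrix}6&1\\1&1\end{bmatrix},\bI_{N-2}\right).
\]
The only relevant regressor is $v_t$, its coefficient is $1$, and $\hat{\bSigma}\to1$ in probability. Hence Assumptions \ref{as:mom}, \ref{as:sparse} and \ref{as:eig} hold. The error $e_t=(R-1)v_t+\nu_t$ satisfies (E2), but $\E(v_te_t\mid\mathcal F_{t-1})=R-1\neq0$. By the law of large numbers, $\bar\gamma_1\to R$ in probability, so $\Prob(\bar\gamma_1>0)\to1/2$.

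\medskip
(b) The innovations are i.i.d.\ over time, and we suppress $t$ while defining them. Put $\bq=\biota_n/\sqrt n$. Take mutually independent variables $J\sim\text{Bernoulli}(n^{-3/2})$ and, for $i=1,2$, a uniform random sign $\rho_i$, $\nu_i\sim\mathcal N(0,1)$ and $\bm\chi_i\sim\mathcal N(\bm0,\bI_n-\bq\bq')$. With $\kappa=n^{5/8}/\sqrt T$, define
\begin{gather*}
\psi_i=n^{3/4}J\rho_i,\qquad\bh_i=\bm\chi_i+(\nu_i+\psi_i)\bq,\\
\bv=(\nu_2,\bh_2',\bh_1')',\qquad\epsilon_1=\nu_1+\kappa(\nu_2+\biota_n'\bh_2).
\end{gather*}
Let $\beps_x$ consist of $\bv$ followed by the independent last coordinate.

The $\psi_i$ are uncorrelated, with $\E\psi_i^2=1$, $\E\psi_i^4=n^{3/2}$ and $\E\psi_i^6=n^3$. So the entries of $\bh_i$ have bounded sixth moments, and $\norm{\epsilon_1-\nu_1}_{L^6}\le K\kappa n\to0$. The vectors $(\nu_i,\bh_i')'$, $i=1,2$, are uncorrelated with each other, and their covariance matrices have eigenvalues $1$ and $(3\pm\sqrt5)/2$. Hence Assumption~\ref{as:mom} holds with $m=3$ for large $T$.

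The variable $\nu_1-\bq'\bh_1/2=(\nu_1-\psi_1)/2$ is uncorrelated with $\beps_x$. It therefore equals $e$, and $\bgamma_S=(\kappa\biota_{n+1}',\bq'/2)'$. In particular, $\E e^4$ is of order $n^{3/2}$ and (E2) fails. For large $T$ we have $s_\pi=2n+1$ and $\gamma_{\min}\sqrt T=n^{5/8}$, which gives Assumption~\ref{as:sparse}.

Let $\bGamma=\E\bv\bv'$. The rows of $\bV_S$ are independent and their entries have bounded fourth moments, so
\begin{gather*}
\E\norm{\bV_S'\bV_S/T-\bGamma}_F^2\le Kn^2/T,\qquad\E\norm{\bV_S'\be}_2^2\le KTn^{7/4},\\
\E\norm{(\bI_T-\bM)\bV_S}_F^2\le Kn,\qquad\E\norm{(\bI_T-\bM)\be}_2^2\le K.
\end{gather*}
Thus $\lVert\hat{\bSigma}-\bGamma\rVert_2=O_p(n/\sqrt T)$, which gives Assumption~\ref{as:eig}. Inserting the same bounds in \eqref{eq:bar} yields
\[
\big\lVert\sqrt T(\bar{\bgamma}-\bgamma_S)-T^{-1/2}\bGamma^{-1}\bV_S'\be\big\rVert_2=O_p(n^2/\sqrt T)=o_p(1).
\]
The first entry of $\bGamma^{-1}\bv$ is $2\nu_2-\bq'\bh_2=\nu_2-\psi_2$, because this combination has covariance $(1,0,\dots,0)'$ with $\bv$. Consequently,
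\[
\sqrt T\bar\gamma_1=n^{5/8}+\frac1{2\sqrt T}\sum_{t=1}^T(\nu_{2,t}-\psi_{2,t})(\nu_{1,t}-\psi_{1,t})+o_p(1)
=n^{5/8}+\frac{n^{3/4}}{2\sqrt T}\sum_{t=1}^TY_t+O_p(1),
\]
where $Y_t=n^{-3/4}\psi_{1,t}\psi_{2,t}$ and the other three products have mean zero and variance one. The $Y_t$ are i.i.d.\ with mean zero, variance one and $\E Y_t^4=n^{3/2}=o(T)$. By Lyapunov's central limit theorem, $2n^{-3/4}\sqrt T\bar\gamma_1$ converges in distribution to $\mathcal N(0,1)$. Hence $\Prob(\bar\gamma_1>0)\to1/2$.
\end{proof}

\end{document}
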